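\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{Tr}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\begin{document}

\title{On the Converse of Quantum Recoverability Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The conditional quantum mutual information bounds the error of recovering a tripartite state from one of its marginals. We study when these bounds can be reversed for many copies of a finite-dimensional state. First, we prove a Stein's lemma. The conditional mutual information is the exact error exponent for testing the copies against all states recoverable from their marginal, provided that the tester may slightly perturb this marginal. Hence, for every state, the recoverability bounds in terms of measured or regularized relative entropy become equalities to leading order after a vanishing perturbation. Second, we show that the Fawzi--Renner bound in terms of fidelity is tight in this sense for classical states, but misses by an unbounded factor for quantum states. There are states with arbitrarily large conditional mutual information such that every state close to $n$ copies is recovered with a fidelity that decays at an arbitrarily small exponential rate in $n$. Third, exactly one state-independent weight on the rotated Petz maps satisfies the Fawzi--Renner bound for all states, and the worst-case loss of any other weight is a classical relative entropy. We also give a three-qubit state whose error exponent against iid quantum Markov chains lies strictly below its conditional mutual information.
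\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Overview of results}\label{sec:intro}

Suppose that the system $B$ of a state $\rho_{ABC}$ is lost and has to be rebuilt by a channel $\cR_{C\to BC}$. How well this can be done is controlled by the conditional quantum mutual information\footnote{All systems are finite-dimensional and logarithms are natural. Powers of positive semi-definite operators are taken on their support, and identity channels are omitted. We write $H$ for the von Neumann entropy, $D$ for the relative entropy, $D_\cM$ for the measured relative entropy, and $F(\rho,\sigma):=\|\sqrt\rho\sqrt\sigma\|_1^2$ for the fidelity.}
\begin{align}
I(A:B|C)_\rho:=H(AC)_\rho+H(BC)_\rho-H(ABC)_\rho-H(C)_\rho\,.
\end{align}
Denote by $F(A;B|C)_\rho:=\max_\cR F(\rho_{ABC},\cR(\rho_{AC}))$ the fidelity of recovery~\cite{SW15}. Minimizing the measured relative entropy over $\cR$ defines $D_\cM(A;B|C)_\rho$, and minimizing the relative entropy and regularizing defines $D^\infty(A;B|C)_\rho$. The rotated Petz maps and their usual weight are
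\begin{align}
\cR^{[t]}(\cdot):=\rho_{BC}^{\frac{1+it}{2}}\rho_C^{-\frac{1+it}{2}}(\cdot)\rho_C^{-\frac{1-it}{2}}\rho_{BC}^{\frac{1-it}{2}}\,,\qquad\beta_0(t):=\frac{\pi}{2(\cosh(\pi t)+1)}\,.
\end{align}
With this notation one has
\begin{align}
I(A:B|C)_\rho&\geq\limsup_{m\to\infty}\frac1mD\Big(\rho_{ABC}^{\otimes m}\Big\|\int\beta_0(t)\,\cR^{[t]}(\rho_{AC})^{\otimes m}\dd t\Big)\notag\\
&\geq D^\infty(A;B|C)_\rho\geq D_\cM(A;B|C)_\rho\geq-\log F(A;B|C)_\rho\,.\label{eq:chain}
\end{align}
The inequality between the two ends is due to Fawzi and Renner~\cite{FR15}, and the two relative entropies of recovery were inserted in~\cite{BHOS15}. The first inequality was proved by Berta, Brand\~ao and Hirche~\cite{BBH21}, building on~\cite{SBT17}. They argued from the counterexample in~\cite{FF18} that it cannot be strengthened further. Our aim is to decide how tight Equation~\eqref{eq:chain} is.

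This is closely tied to hypothesis testing. For probability distributions, the conditional mutual information is the error exponent for testing against Markov chains~\cite{TH18}. For quantum states, testing $\rho_{ABC}^{\otimes n}$ against all states recovered from $\rho_{AC}^{\otimes n}$ gives the exponent $D^\infty(A;B|C)_\rho$~\cite{CHMOSWW16,BBH21}. This can be far below $I(A:B|C)_\rho$, even classically~\cite{SR18}. We show that the whole gap is caused by an atypical part of $\rho_{AC}^{\otimes n}$, which the recovery channel exploits. We therefore let the tester remove this part, by choosing a state $\omega_n$ on $A^nC^n$ with $F(\omega_n,\rho_{AC}^{\otimes n})\geq1-\delta$.

\begin{description}
\item[Null hypothesis:] the fixed state $\rho_{ABC}^{\otimes n}$
\item[Alternative hypothesis:] the states $\cR_n(\omega_n)$, where $\cR_n$ is any channel from $C^n$ to $B^nC^n$
\end{description}

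For Type 1 error at most $\eps$, the optimal error exponent is
\begin{align}\label{eq:zeta}
\zeta(n,\eps,\delta):=-\frac1n\log\min_{\omega_n,\;0\leq T_n\leq1}\Big\{\sup_{\cR_n}\tr\big[T_n\cR_n(\omega_n)\big]\,\Big|\,\tr\big[T_n\rho_{ABC}^{\otimes n}\big]\geq1-\eps,\;F\big(\omega_n,\rho_{AC}^{\otimes n}\big)\geq1-\delta\Big\}.
\end{align}
The problem of~\cite{CHMOSWW16,BBH21} is the case $\delta=0$. Our first main result treats $\delta>0$.

\begin{theorem}\label{thm:stein}
For every state $\rho_{ABC}$ and all $\eps,\delta>0$ with $\eps+\delta<1$, we have
\begin{align}
\zeta(n,\eps,\delta)=I(A:B|C)_\rho+O(1/\sqrt n)\,.
\end{align}
The same holds if $\cR_n$ in Equation~\eqref{eq:zeta} is restricted to the maps $(\cR^{[t]})^{\otimes n}$ with $t\in\bR$.
\end{theorem}

\begin{corollary}\label{cor:tight}
For every state $\rho_{ABC}$ there are states $\tilde\rho_n$ with $\|\tilde\rho_n-\rho_{ABC}^{\otimes n}\|_1\to0$ on which each of the first four terms of Equation~\eqref{eq:chain} equals $nI(A:B|C)_\rho+o(n)$.
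\end{corollary}

Call a function $f$ of tripartite states stable if $\limsup_nf(\tilde\rho_n)/n\leq f(\rho)$ whenever $\|\tilde\rho_n-\rho^{\otimes n}\|_1\to0$. All linear combinations of entropies are stable. By Corollary~\ref{cor:tight}, the conditional mutual information is, state by state, the smallest stable upper bound on each of the three relative entropies in Equation~\eqref{eq:chain}. In this sense the bound of~\cite{BBH21} is indeed optimal.

One would expect the same for the last term. The quantity $-\log F(A;B|C)$ is the member of order $1/2$ in a family of R\'enyi conditional mutual informations~\cite{GBT26}, and smoothing usually turns R\'enyi quantities into von Neumann quantities~\cite{TCR09}. Such an asymptotic equipartition property would say that
\begin{align}\label{eq:J}
J_\eps(A;B|C)_\rho:=\limsup_{n\to\infty}\frac1n\max\Big\{-\log F(A^n;B^n|C^n)_{\tilde\rho_n}\,\Big|\,F\big(\tilde\rho_n,\rho_{ABC}^{\otimes n}\big)\geq1-\eps\Big\}
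\end{align}
equals $I(A:B|C)_\rho$ for small $\eps$. Our second main result is that this holds classically, but that for quantum states it does not hold even up to a dimension-independent factor.

\begin{theorem}\label{thm:fidelity}
\begin{enumerate}
\item[(i)] For $\eps\in(0,1/2)$ we have $J_\eps(A;B|C)_\rho\leq I(A:B|C)_\rho$, with equality if $\rho_{ABC}$ is classical, that is, diagonal in a product of bases of $A$, $B$ and $C$.
\item[(ii)] There is a universal constant $c$ such that for every $k\geq2$ some state with $|A|=2$ and $|B|=|C|=k+1$ satisfies $I(A:B|C)_\rho>0$ and
\begin{align}
J_\eps(A;B|C)_\rho\leq\frac ck\,I(A:B|C)_\rho\qquad\forall\eps\in(0,1)\,.
\end{align}
\item[(iii)] For every $N\geq1$ some state satisfies $I(A:B|C)_\rho\geq N$ and $J_\eps(A;B|C)_\rho\leq1/N$ for all $\eps\in(0,1)$.
\end{enumerate}
\end{theorem}

Thus smoothing removes the classical gaps of~\cite{SR18}, while a gap of quantum origin remains.

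The other ingredient that one might try to change is the weight $\beta_0$, which enters the known proofs through complex interpolation. For a Borel probability measure $\mu$ on $\bR$, let $\cR^\mu:=\int\cR^{[t]}\dd\mu(t)$.

\begin{theorem}\label{thm:weight}
For every $\mu$ we have, with the supremum over all states in all finite dimensions,
\begin{align}
\sup_{\rho_{ABC}}\Big\{-\log F\big(\rho_{ABC},\cR^\mu(\rho_{AC})\big)-I(A:B|C)_\rho\Big\}=D(\beta_0\|\mu)\in[0,\infty]\,.
\end{align}
In particular, $\cR^\mu$ satisfies the Fawzi--Renner bound for all states if and only if $\mu=\beta_0$.
\end{theorem}

That $\beta_0$ works was proved in~\cite{JRSWW18}. Since $D_\cM\geq-\log F$, the weight in the measured relative entropy bound of~\cite{SBT17} is unique as well.

Lastly, we return to testing against Markov chains. The relative entropy from $\rho_{ABC}$ to any quantum Markov chain is at least $I(A:B|C)_\rho$~\cite{ILW08}, which suggests that this exponent should at least be achievable. Proposition~\ref{prop:markov} shows that it is not.

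The conditional quantum mutual information has other operational meanings, as a cost of communication~\cite{DY08} or of erasure~\cite{BBMW18}, and identities for it with explicit remainder terms appear in~\cite{Yang26}. Closest to our work is that of George, Berta and Tomamichel~\cite{GBT26}. They express the fidelity of recovery through a Haagerup norm and obtain the strong converse exponent of an assisted form of state redistribution. Lemma~\ref{lem:overlap} is the easy half of such a norm formula. The achievability half of Theorem~\ref{thm:stein} combines known results in the manner of the chain rules in~\cite{LWD16,GBT26}. The converse half needs a recoverability bound that tolerates perturbations of both the input and the target.

We prove Theorem~\ref{thm:stein} in Section~\ref{sec:stein} and Theorem~\ref{thm:fidelity} in Section~\ref{sec:fidelity}. Section~\ref{sec:ext} contains Theorem~\ref{thm:weight} and the Markov chain example, and Section~\ref{sec:conclusion} lists open questions.

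%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Proof of the Stein's lemma}\label{sec:stein}

We begin with the converse, the $\leq$ direction of Theorem~\ref{thm:stein}. Given a fourth system $D$, let $\cK$ be the set of operators on $BCD$ of the form
\begin{align}\label{eq:K}
M=\sum_eK_e\otimes L_e\,,\quad K_e:C\to BC\,,\quad L_e:BD\to D\,,\quad\sum_eK_e^\dagger K_e\leq1\,,\quad\sum_eL_eL_e^\dagger\leq1\,.
\end{align}
This set is convex, since two such lists can be concatenated with weights $\sqrt p$ and $\sqrt{1-p}$. If $M\in\cK$, then $M^{\otimes n}$ has the same form on $B^nC^nD^n$. For a vector $\xi$ we write $\xi_{AB}$ for the marginal of $\proj\xi$ on $AB$, and so on.

\begin{lemma}\label{lem:overlap}
Let $M$ be as in Equation~\eqref{eq:K} and $\cR:=\sum_eK_e(\cdot)K_e^\dagger$. For all unit vectors $\xi,\eta$ on $ABCD$ we have
\begin{align}
|\langle\xi|M|\eta\rangle|^2\leq F\big(\xi_{ABC},\cR(\eta_{AC})\big)\,.
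\end{align}
In particular, $\|M\|\leq1$ and $|\langle\xi|M|\xi\rangle|^2\leq F(A;B|C)_\xi$.
\end{lemma}

\begin{proof}
The vectors $\eta':=\sum_eK_e|\eta\rangle\otimes|e\rangle$ and $\xi':=\sum_eL_e^\dagger|\xi\rangle\otimes|e\rangle$ lie in $A\otimes BC\otimes BD\otimes E$, and $\langle\xi'|\eta'\rangle=\langle\xi|M|\eta\rangle$. On $A\otimes BC$, the marginal of $\eta'$ is $\cR(\eta_{AC})$ and the marginal of $\xi'$ is at most $\xi_{ABC}$. Now use Uhlmann's theorem and the monotonicity of the fidelity in the operator order. For the last claim, complete $\cR$ to a channel.
\end{proof}

\begin{proposition}\label{prop:robust}
Fix $\rho_{ABC}$ and $\eps,\delta>0$ with $\eps+\delta<1$. There is a constant $c$ such that for all $n$ and all states $\tau_n,\omega_n$ with $F(\tau_n,\rho_{ABC}^{\otimes n})\geq1-\eps$ and $F(\omega_n,\rho_{AC}^{\otimes n})\geq1-\delta$, we have
\begin{align}
\sup_{t\in\bR}F\Big(\tau_n,\big(\cR^{[t]}\big)^{\otimes n}(\omega_n)\Big)\geq\exp\big(-nI(A:B|C)_\rho-c\sqrt n\big)\,.
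\end{align}
\end{proposition}

\begin{proof}
Write $I:=I(A:B|C)_\rho$. Let $\psi$ purify $\rho_{ABC}$ with $|D|=|A||B||C|$, and set $\Psi:=\psi^{\otimes n}$. By Uhlmann's theorem, $\tau_n$ and $\omega_n$ have purifications $\xi=a\Psi+\xi^\perp$ and $\eta=b\Psi+\eta^\perp$ on $(ABCD)^n$, where $\xi^\perp,\eta^\perp\perp\Psi$, $a\geq\sqrt{1-\eps}$ and $b\geq\sqrt{1-\delta}$.

We use the analytic family of~\cite{Wilde15,JRSWW18} in the four-party form of~\cite{LKH23},
\begin{align}
M(z):=\rho_{BC}^{z/2}\rho_C^{-z/2}\psi_D^{-z/2}\psi_{BD}^{z/2}\,,\qquad N(z):=e^{zI/2}M(z)\,.
\end{align}
These functions are entire and bounded on the strip $0\leq\operatorname{Re}z\leq1$, and $\|N(it)\|\leq1$ for real $t$. For $z=1+it$, the operator $M(z)$ has the form~\eqref{eq:K} with
\begin{align}
K_e=\rho_{BC}^{z/2}\rho_C^{-z/2}|e\rangle_B\,,\qquad L_e=\langle e|_B\,\psi_D^{-z/2}\psi_{BD}^{z/2}\,,
\end{align}
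where $e$ runs over a basis of $B$. The associated map is $\cR^{[t]}$.

The function $g(t):=\langle\psi|N(it)|\psi\rangle$ is a finite sum of exponentials with real frequencies. It satisfies $|g|\leq1$, $g(0)=1$ and
\begin{align}
g'(0)=\frac i2\big(I-H(BC)+H(C)+H(D)-H(BD)\big)=0\,.
\end{align}
Hence $|g(t)-1|\leq vt^2$ for some constant $v$ and all $t$, and so $|g(t)^n-1|\leq nvt^2$. Put
\begin{align}
\gamma:=\sqrt{(1-\eps)(1-\delta)}-\sqrt{\eps\delta}>0\,,\quad m:=1+\frac{\sqrt{32nv}}{\gamma}\,,\quad\chi(t):=\frac{3m}{2\pi}\Big(\frac{\sin mt}{mt}\Big)^4.
\end{align}
Then $\chi$ is a probability density with second moment $3/(4m^2)$. The contraction $\bar N:=\int\chi(t)N(it)^{\otimes n}\dd t$ therefore satisfies $|\langle\Psi|\bar N|\Psi\rangle-1|\leq\gamma^2/32$. It follows that $\|\bar N\Psi-\Psi\|\leq\gamma/4$ and $\|\bar N^\dagger\Psi-\Psi\|\leq\gamma/4$, and thus
\begin{align}\label{eq:lower}
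|\langle\xi|\bar N|\eta\rangle|=\big|b\langle\xi|\bar N|\Psi\rangle+a\langle\Psi|\bar N|\eta^\perp\rangle+\langle\xi^\perp|\bar N|\eta^\perp\rangle\big|\geq ab-\frac\gamma2-\sqrt{\eps\delta}\geq\frac\gamma2\,.
\end{align}

The function $\chi$ is entire and decays like $|t|^{-4}$ in horizontal strips. Shifting the contour gives $\bar N=\int\chi(t-i)N(1+it)^{\otimes n}\dd t$. Moreover, $|\chi(t-i)|\leq\frac{3}{2\pi}e^{4m}(1+t^2)^{-2}$, which has integral less than $e^{4m}$. With Equation~\eqref{eq:lower} we find
\begin{align}
\frac\gamma2\leq e^{4m+nI/2}\sup_{t\in\bR}\big|\langle\xi|M(1+it)^{\otimes n}|\eta\rangle\big|\,.
\end{align}
Since $m=O(\sqrt n)$, the claim follows from Lemma~\ref{lem:overlap}.
\end{proof}

Now let $(\omega_n,T_n)$ be feasible in Equation~\eqref{eq:zeta} and set $\tau_n:=T_n\rho^{\otimes n}T_n/\tr[T_n^2\rho^{\otimes n}]$. We have
\begin{align}
F(\tau_n,\rho^{\otimes n})=\frac{\tr[T_n\rho^{\otimes n}]^2}{\tr[T_n^2\rho^{\otimes n}]}\geq1-\eps\,,\qquad F(\tau_n,\sigma)\leq\frac{\tr[T_n^2\sigma]}{\tr[T_n^2\rho^{\otimes n}]}\leq\frac{\tr[T_n\sigma]}{(1-\eps)^2}
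\end{align}
for every $\sigma\geq0$, by the Cauchy--Schwarz inequality. Proposition~\ref{prop:robust} thus gives the converse, already against the maps $(\cR^{[t]})^{\otimes n}$.

For the achievability, the $\geq$ direction, we choose the test by the minimax argument of~\cite[Section 3.1]{BBH21}.

\begin{lemma}\label{lem:test}
For $\eps\in(0,1)$ there are tests $T_n$ with $\tr[T_n\rho_{ABC}^{\otimes n}]\geq1-\eps$ such that, uniformly over states $\sigma$ on $B^nC^n$,
\begin{align}
\tr\big[T_n(1_{A^n}\otimes\sigma)\big]\leq\exp\big(nH(A|BC)_\rho+O(\sqrt n)\big)\,.
\end{align}
\end{lemma}

\begin{proof}
By the minimax theorem we may let the test depend on $\sigma$. Let $h(s):=\log\|\tr_A\rho_{ABC}^s\|_{1/s}$ and $s:=1-1/\sqrt n$ with $n\geq2$. For $\lambda>0$, Lemma~\ref{lem:aud} and H\"older's inequality give a test with
\begin{align}
\tr\big[(1-T_n)\rho^{\otimes n}\big]+\lambda\tr\big[T_n(1\otimes\sigma)\big]\leq\lambda^{1-s}\tr\big[(\rho^s)^{\otimes n}(1\otimes\sigma^{1-s})\big]\leq\lambda^{1-s}e^{nh(s)}\,.
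\end{align}
Choose $\lambda$ so that the right-hand side is $\eps$. The function $h$ is smooth near $1$, with $h(s)=(1-s)H(A|BC)_\rho+O((1-s)^2)$. Hence $-\log\lambda=nH(A|BC)_\rho+O(\sqrt n)$.
\end{proof}

Take this test, and take $\omega_n$ and $\sigma_n$ from Lemma~\ref{lem:aep}. For every channel $\cR_n$ we get
\begin{align}\label{eq:ach}
\tr\big[T_n\cR_n(\omega_n)\big]\leq e^{-nH(A|C)_\rho+O(\sqrt n)}\tr\big[T_n(1_{A^n}\otimes\cR_n(\sigma_n))\big]\leq e^{-nI(A:B|C)_\rho+O(\sqrt n)}\,.
\end{align}
This also covers trace non-increasing maps, so Theorem~\ref{thm:stein} is proved.\qed

\begin{remark}
The theorem fails for $\eps+\delta>1$. If $A$ is an independent uniform bit and $n$ is large, then $\omega_n$ and $T_n$ can be supported on disjoint sets of strings on $A^n$, and the exponent is infinite.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
Let $\eps_n\to0$ so slowly that $\zeta(n,\eps_n,\eps_n)\to I(A:B|C)_\rho$, and let $(\omega_n,T_n)$ be optimal. By Uhlmann's theorem, $\omega_n$ has an extension $\tilde\rho_n$ with $F(\tilde\rho_n,\rho_{ABC}^{\otimes n})\geq1-\eps_n$. Then $\tr[T_n\tilde\rho_n]\to1$, and the measurement $\{T_n,1-T_n\}$ shows that
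\begin{align}
D_\cM(A^n;B^n|C^n)_{\tilde\rho_n}\geq\tr[T_n\tilde\rho_n]\,n\zeta(n,\eps_n,\eps_n)-\log2=nI(A:B|C)_\rho-o(n)\,.
\end{align}
By Fannes' inequality, $I(A^n:B^n|C^n)_{\tilde\rho_n}=nI(A:B|C)_\rho+o(n)$. The other two terms lie in between by Equation~\eqref{eq:chain}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Fidelity of recovery}\label{sec:fidelity}

In Section~\ref{sec:stein} the input and the target of the recovery were perturbed separately. In Equation~\eqref{eq:J} both come from one state. We now show that this makes no difference classically, and an arbitrarily large one in general.

\subsection{Classical states}

The inequality in Theorem~\ref{thm:fidelity}(i) is Proposition~\ref{prop:robust} with $\delta=\eps$, applied to $\tilde\rho_n$ and its marginal. Let $\rho_{ABC}$ be classical with distribution $P$, fix $\kappa>0$, and let $T_n$ project onto the strings with
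\begin{align}
P^n(a^n|c^n)\leq e^{-n(H(A|C)-\kappa)}\quad\text{and}\quad P^n(a^n|b^nc^n)\geq e^{-n(H(A|BC)+\kappa)}\,.
\end{align}
This event has probability $p_n\to1$. Conditioning on it gives a state $\tilde\rho_n$ of fidelity $p_n$ with $\rho^{\otimes n}$. Its marginal $\omega_n$ on $A^nC^n$ satisfies $\omega_n\leq p_n^{-1}e^{-n(H(A|C)-\kappa)}1\otimes\rho_C^{\otimes n}$, and $\tr_{A^n}T_n\leq e^{n(H(A|BC)+\kappa)}$. As in Equation~\eqref{eq:ach}, every channel $\cR_n$ has
\begin{align}
F\big(\tilde\rho_n,\cR_n(\omega_n)\big)\leq\tr\big[T_n\cR_n(\omega_n)\big]\leq p_n^{-1}e^{-n(I(A:B|C)-2\kappa)}\,.
\end{align}
Letting $\kappa\to0$ proves part (i).

\subsection{Construction of the state}

For part (ii) we look for a positive semi-definite operator whose expectation value is bounded by a power of the fidelity of recovery. Positivity ensures that no perturbation of the state can cancel this expectation value. The operator is built from the geometric mean $\Gamma$ of two matrices $s$ and $r^{-1}$. Geometric means were used in a related way by Mosonyi, Szil\'agyi and Weiner~\cite{MSW22} to bound composite error exponents.

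\begin{lemma}\label{lem:matrices}
For $k\geq2$ there are positive definite matrices $r,s,\Gamma$ on $\bC^k$ with $\tr r=1/2$ and
\begin{align}
s=\Gamma r\Gamma\leq r\,,\qquad e^{-4k}\leq\Gamma\leq1\,,\qquad\langle1|\log r-\log s|1\rangle\geq k^2\,.
\end{align}
\end{lemma}

For commuting matrices, the first two conditions would force $\log r-\log s\leq8k$.

\begin{proof}
We may rescale $r$ and $s$ by a common factor at the end. Let $\lambda:=e^{-k}$ and
\begin{align}
S:=\sum_{j=1}^{k-1}|j\rangle\langle j+1|\,,\quad G:=1-2S\,,\quad\Gamma:=\frac\lambda9G^\dagger G\,,\quad r:=\sum_{j=1}^k\lambda^{2j-2}\proj j\,,\quad s:=\Gamma r\Gamma\,.
\end{align}
From $\|G\|\leq3$ and $\|G^{-1}\|\leq2^k$ we get $1\geq\Gamma\geq\lambda4^{-k}/9\geq e^{-4k}$. The matrix
\begin{align}
r^{-1/2}\Gamma r^{1/2}=\tfrac19(\lambda-2S^\dagger)(1-2\lambda S)
\end{align}
is a contraction, so $s\leq r\leq1$. The vector $w:=\sum_j2^{k-j}|j\rangle$ solves $G^\dagger Gw=|k\rangle$. Let $W$ be the projector onto its span, so that $\langle1|W|1\rangle\geq3/4$. Then
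\begin{align}
s^{-1}\geq\lambda^{2-2k}\,\Gamma^{-1}\proj k\Gamma^{-1}=81\lambda^{-2k}\proj w\geq e^{2k^2}W\,.
\end{align}
Averaging with $s^{-1}\geq1$ and using the operator monotonicity of the logarithm gives $-\log s\geq2k^2W-\log2$. The claim follows from $\langle1|\log r|1\rangle=0$ and $\frac32k^2-\log2\geq k^2$.
\end{proof}

Let $A$ be a qubit and let each of $B,C,D$ be $\bC|0\rangle\oplus\bC^k$. Matrices on $\bC^k$ are extended by zero on $|0\rangle$. Define the orthogonal unit vectors
\begin{align}
|\Omega\rangle&:=\tfrac1{\sqrt2}|0\rangle_B|0\rangle_C|0\rangle_D+\sum_{j=1}^k|j\rangle_B\big(\sqrt{r-s}\,|j\rangle\big)_C|0\rangle_D+\sum_{j=1}^k|0\rangle_B\big(\sqrt s\,|j\rangle\big)_C|j\rangle_D\,,\\
|\phi\rangle&:=|0\rangle_B|1\rangle_C|0\rangle_D\,.
\end{align}
Our state $\rho_{ABC}$ is the marginal of
\begin{align}
|\psi\rangle:=\sqrt{1-p}\,|0\rangle_A|\Omega\rangle+\sqrt p\,|1\rangle_A|\phi\rangle\,.
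\end{align}
Put $u:=1-\tr s\in[1/2,1]$, and define a unit vector $v$ on $BC$ by $\sqrt u\,|v\rangle:=\langle0|_D|\Omega\rangle$. It is orthogonal to $|0\rangle_B\otimes\bC^k$. We have
\begin{align}\label{eq:marginals}
\Omega_C=\tfrac12\proj0+r\,,\qquad\Omega_{BC}=u\proj v+\proj0_B\otimes s\,,\qquad\Omega_D=u\proj0+s^T\,,
\end{align}
and $|0\rangle_B|0\rangle_D$ is an eigenvector of $\Omega_{BD}$ with eigenvalue $1/2$.

\begin{lemma}\label{lem:cmi}
For all sufficiently small $p>0$ we have $I(A:B|C)_\rho\geq pk^2/2$.
\end{lemma}

\begin{proof}
We have $I(A:B|C)=H(BC)+H(BD)-H(C)-H(D)$, evaluated on $(1-p)\proj\Omega+p\proj\phi$. This vanishes at $p=0$. For each of the four systems $X$ that occur, $\phi_X$ is supported inside the support of $\Omega_X$. Hence the derivative of $H(X)$ at $p=0$ is $-\tr[\phi_X\log\Omega_X]-H(X)_\Omega$. The derivative of the sum is therefore
\begin{align}
-\langle1|\log s|1\rangle+\log2+\langle1|\log r|1\rangle+\log u\geq k^2\,,
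\end{align}
which gives the claim.
\end{proof}

We fix such a $p$.

\subsection{Recovery of all nearby states}

Let $\Pi:=\proj\Omega$ and $\hat\Gamma:=\proj0_B\otimes\Gamma_C\otimes\proj0_D$, and let $z_1,z_2,z_3$ be the cube roots of unity.

\begin{lemma}\label{lem:three}
We have $\Pi\in\cK$. Moreover, there are contractions $E_1,E_2,E_3$ on the orthogonal complement of $\Omega$ with $\Pi+E_j\in\cK$ and
\begin{align}\label{eq:fourier}
\frac13\sum_{j=1}^3\bar z_jE_j=\frac{\hat\Gamma}{\sqrt{2u}}\,.
\end{align}
\end{lemma}

\begin{proof}
Let $\cR$ be a channel with Kraus operators $K_e$ and $\cR(\Omega_C)=\Omega_{BC}$. Then $\sum_eK_e|\Omega\rangle\otimes|e\rangle$ purifies $\Omega_{BC}$. Since $\Omega_D$ has full rank, this vector arises from $\Omega$ by an isometry on $D$. That is, there are $L_e:BD\to D$ with $L_e^\dagger|\Omega\rangle=K_e|\Omega\rangle$ and $\sum_eL_eL_e^\dagger=1$. The operator $M_\cR:=\sum_eK_e\otimes L_e\in\cK$ satisfies
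\begin{align}\label{eq:gns}
\langle\Omega|O\,M_\cR=\sum_e\langle\Omega|K_e^\dagger OK_e=\langle\Omega|\cR^\dagger(O)\qquad\text{for all operators $O$ on $BC$.}
\end{align}
Every covector on $BCD$ is of the form $\langle\Omega|O$, again because $\Omega_D$ has full rank. So Equation~\eqref{eq:gns} determines $M_\cR$. The channel that always outputs $\Omega_{BC}$ gives $M_\cR=\Pi$. In general, $M_\cR$ is a contraction with $\langle\Omega|M_\cR=\langle\Omega|$. It is therefore the sum of $\Pi$ and a contraction on the orthogonal complement of $\Omega$.

Now define operators and channels from $C$ to $BC$ by
\begin{align}
V_j:=|v\rangle\langle0|_C+z_j|0\rangle_B\otimes\Gamma\,,\qquad\cR_j(Y):=V_jYV_j^\dagger+\tr\big[(1-V_j^\dagger V_j)Y\big]\proj v\,.
\end{align}
Here $V_j^\dagger V_j=\proj0+\Gamma^2\leq1$ does not depend on $j$. Equation~\eqref{eq:marginals} and $\Gamma r\Gamma=s$ give $\cR_j(\Omega_C)=\Omega_{BC}$. Write $M_{\cR_j}=\Pi+E_j$. Since $\sum_j\bar z_j=\sum_j\bar z_j^2=0$, we have
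\begin{align}
\frac13\sum_j\bar z_j\cR_j^\dagger(O)=|0\rangle_C\langle v|O\big(|0\rangle_B\otimes\Gamma\big)\,.
\end{align}
Apply $\langle\Omega|$ from the left and use $\langle0|_C|\Omega\rangle=|0\rangle_B|0\rangle_D/\sqrt2$. This gives
\begin{align}
\langle\Omega|O\Big(\frac13\sum_j\bar z_jE_j\Big)=\frac1{\sqrt2}\,\langle v|O\big(|0\rangle_B\otimes\Gamma\big)\otimes\langle0|_B\langle0|_D=\frac1{\sqrt{2u}}\langle\Omega|O\,\hat\Gamma
\end{align}
for all $O$, which is Equation~\eqref{eq:fourier}.
\end{proof}

Equation~\eqref{eq:fourier} has complex coefficients, so it does not describe a mixture of recovery channels. We reach it by analytic continuation, at the price of a universal factor in the exponent.

Let $\eps\in(0,1)$ and $F(\tilde\rho_n,\rho^{\otimes n})\geq1-\eps$, and write $F_n:=F(A^n;B^n|C^n)_{\tilde\rho_n}$. Enlarge $D^n$ by an ancilla, on which all our operators act as the identity, and set $\Psi:=\psi^{\otimes n}\otimes|0\rangle$. Then $\tilde\rho_n$ has a purification $\xi$ with $|\langle\Psi|\xi\rangle|^2\geq1-\eps$. Consider the polynomial
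\begin{align}
f(x_1,x_2,x_3):=\langle\xi|\Big(\Pi+\frac13\sum_jx_jE_j\Big)^{\otimes n}|\xi\rangle\,.
\end{align}
If $|x_j|\leq1$ for all $j$, the operator in parentheses is a contraction, so $|f|\leq1$. If $x\in[0,1]^3$, it is a convex combination of $\Pi$ and the $\Pi+E_j$, so $|f|\leq\sqrt{F_n}$ by Lemmas~\ref{lem:overlap} and~\ref{lem:three}. We apply the two-constants theorem (Lemma~\ref{lem:two}) in each of the three variables and evaluate at $x_j=\bar z_j/2$. By Equation~\eqref{eq:fourier},
\begin{align}\label{eq:positive}
\langle\xi|\Big(\Pi+\frac{\hat\Gamma}{\sqrt{8u}}\Big)^{\otimes n}|\xi\rangle\leq F_n^{\theta^3/2}
\end{align}
with the universal constant $\theta$ of that lemma.

By Lemma~\ref{lem:matrices} we have $\Pi+\hat\Gamma/\sqrt{8u}\geq\Pi+e^{-5k}\proj\phi$. Let $Q_n$ project onto the span of those tensor products of $\Omega$ and $\phi$ that contain at most $2pn$ factors $\phi$. Then the left-hand side of Equation~\eqref{eq:positive} is at least $e^{-10kpn}\|Q_n\xi\|^2$. The law of large numbers gives $\|Q_n\Psi-\Psi\|\to0$, and hence
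\begin{align}
\|Q_n\xi\|\geq|\langle\Psi|Q_n|\xi\rangle|\geq\sqrt{1-\eps}-o(1)
\end{align}
uniformly in $\tilde\rho_n$. Together with Lemma~\ref{lem:cmi} we conclude that
\begin{align}
J_\eps(A;B|C)_\rho\leq\frac{20kp}{\theta^3}\leq\frac{40}{\theta^3k}\,I(A:B|C)_\rho\,,
\end{align}
which is part (ii).

For part (iii), take $\rho^{\otimes m}$ with $m:=\lceil N/I(A:B|C)_\rho\rceil$. As $A$ is a qubit, $I(A:B|C)_\rho\leq2$, so the conditional mutual information of $\rho^{\otimes m}$ lies in $[N,N+2]$. By definition, $J_\eps$ grows by a factor of at most $m$. It is thus at most $c(N+2)/k$, and we choose $k$ large. This completes the proof of Theorem~\ref{thm:fidelity}.\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Extensions and examples}\label{sec:ext}

\subsection{The weight of the rotations}

Here we prove Theorem~\ref{thm:weight}. Let $g(t):=-\log F(\rho_{ABC},\cR^{[t]}(\rho_{AC}))$. It was shown in~\cite{JRSWW18} that $\int\beta_0g\dd t\leq I(A:B|C)_\rho$. The fidelity is concave in each argument, so the Gibbs variational principle gives
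\begin{align}
-\log F\big(\rho_{ABC},\cR^\mu(\rho_{AC})\big)\leq-\log\int e^{-g}\dd\mu\leq\int\beta_0g\dd t+D(\beta_0\|\mu)\,.
\end{align}
This is the $\leq$ direction. For the other direction we construct states with a prescribed error at every angle $t$. By a trigonometric polynomial we mean a finite sum $f(t)=\sum_jc_je^{i\nu_jt}$ with real $\nu_j$. Throughout this subsection $z:=(1+it)/2$.

\begin{lemma}\label{lem:profile}
Let $f$ be a trigonometric polynomial with $k$ terms. There are a positive definite matrix $r$ on $\bC^k$, positive definite matrices $s=s_{\kappa,\Lambda}$ on $\bC^k\oplus\bC|b\rangle$ with compression $r$ and $\langle b|s|b\rangle=\Lambda$, and vectors $y=y_\kappa\in\bC^k$, defined for small $\kappa>0$ and all $\Lambda>0$, such that
\begin{align}
\lim_{\Lambda\to\infty}|\langle b|s^zr^{-z}|y\rangle|=|f(t)|\quad\forall t\in\bR\,,\qquad\lim_{\kappa\to0}\lim_{\Lambda\to\infty}\langle y|\log r-\log s|y\rangle=\int\beta_0|f|^2\dd t\,.
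\end{align}
\end{lemma}

\begin{proof}
With $r:=\operatorname{diag}(e^{-2\nu_j})$ we can write $f(t)=\langle a|r^{-it/2}|x\rangle$ for some $a,x\in\bC^k$. For $\kappa\|a\|<1$ set
\begin{align}
r':=r-\kappa^2\sqrt r\proj a\sqrt r\,,\quad|w\rangle:=\kappa\sqrt r|a\rangle+\sqrt\Lambda|b\rangle\,,\quad s:=r'+\proj w\,,\quad y:=x/\kappa\,.
\end{align}
Let $Q$ project onto $w^\perp$. As $\Lambda\to\infty$, it tends to the projector onto $\bC^k$. Hence $s$ and $Qr'Q+\proj w$ differ by $o(1)$, and their spectra stay bounded away from zero. On such a half-line the functions $h(\lambda)=\log\lambda$ and $h(\lambda)=\lambda^z$ are Lipschitz, and thus Lipschitz on Hermitian matrices in the Hilbert--Schmidt norm. So for both functions
\begin{align}
h(s)=\big(h(r')\oplus0\big)+h(\|w\|^2)\frac{\proj w}{\|w\|^2}+o(1)\,.
\end{align}
This gives $|\langle b|s^zr^{-z}|y\rangle|\to\kappa|\langle a|r^{1/2-z}|y\rangle|=|f(t)|$ and $\langle y|\log s|y\rangle\to\langle y|\log r'|y\rangle$. The derivative of the logarithm at $r$ in a direction $Y$ is $\int\beta_0(t)\,r^{-\bar z}Yr^{-z}\dd t$~\cite[Lemma 3.4]{SBT17}. Therefore $\kappa^{-2}\langle x|\log r-\log r'|x\rangle\to\int\beta_0|f|^2\dd t$ as $\kappa\to0$.
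\end{proof}

\begin{proposition}\label{prop:profile}
For every trigonometric polynomial $f$, every $\mu$ and every $\gamma>0$, some state satisfies
\begin{align}
I(A:B|C)_\rho\leq\int\beta_0|f|^2\dd t+\gamma\,,\qquad F\big(\rho_{ABC},\cR^\mu(\rho_{AC})\big)\leq\int e^{-|f|^2}\dd\mu+\gamma\,.
\end{align}
\end{proposition}

\begin{proof}
Take $r,s,y$ from Lemma~\ref{lem:profile}. Let $A$ and $B$ be qubits and $C=\bC|0\rangle\oplus\bC^k$. Inside $BC$, identify $\bC^k$ with $|0\rangle_B\otimes\bC^k$ and $|b\rangle$ with $|1\rangle_B|0\rangle_C$. For small $\eta>0$, put $q:=1-\eta\tr s$, $q':=q+\eta\Lambda$ and
\begin{align}
\sigma_{BC}:=q\proj{00}+\eta s\,,\qquad\text{so that}\qquad\sigma_C=q'\proj0+\eta r\,.
\end{align}
With the Pauli matrix $Z$, define
\begin{align}
\rho(y):=\frac12\Big(1_A\otimes\sigma_{BC}+\frac1{\sqrt n}Z_A\otimes\big(|y\rangle\langle00|+|00\rangle\langle y|\big)\Big)\,.
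\end{align}
This is a state for large $n$, and our example is $\rho(y)^{\otimes n}$. Expanding $I(A:BC)-I(A:C)$ to second order in $1/\sqrt n$ gives
\begin{align}\label{eq:second}
\lim_{n\to\infty}nI(A:B|C)_{\rho(y)}=\langle y|\ell(q,\eta s)-\ell(q',\eta r)|y\rangle\,,\qquad\ell(\lambda,\lambda'):=\frac{\log\lambda-\log\lambda'}{\lambda-\lambda'}\,.
\end{align}
As $\eta\to0$, the right-hand side tends to $\langle y|\log r-\log s|y\rangle$.

The operator $\sigma_{BC}$ annihilates $|1\rangle_B\otimes\bC^k$. Hence $\cR^{[t]}$ recovers the state $\rho(y_t)$ with $y_t:=(q/q')^{\bar z}s^zr^{-z}y$. On $n$ copies, $\cR^\mu$ recovers $\int\rho(y_t)^{\otimes n}\dd\mu(t)$. To tell this mixture from $\rho(y)^{\otimes n}$, apply a controlled-$Z$ gate to $AB$ in each copy and keep only $B$. The resulting qubit state has diagonal $(1-\eta\Lambda,\eta\Lambda)$. Its off-diagonal entry is zero for $\rho(y)$ and has modulus $|\langle b|y_t\rangle|/\sqrt n$ for $\rho(y_t)$. The test of Lemma~\ref{lem:weight} and the monotonicity of the fidelity then give, for $\eta\Lambda<1/2$,
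\begin{align}\label{eq:fid}
\limsup_{n\to\infty}F\Big(\rho(y)^{\otimes n},\int\rho(y_t)^{\otimes n}\dd\mu\Big)^{1/2}\leq\Big(\int e^{-|\langle b|y_t\rangle|^2}\dd\mu\Big)^{1/2}+\Big(\frac{\eta\Lambda}{1-\eta\Lambda}\Big)^{1/2}.
\end{align}
In Equations~\eqref{eq:second} and~\eqref{eq:fid}, let $\eta\to0$, then $\Lambda\to\infty$, and then $\kappa\to0$. The claim follows from Lemma~\ref{lem:profile} and dominated convergence.
\end{proof}

By Proposition~\ref{prop:profile}, the supremum in Theorem~\ref{thm:weight} is at least
\begin{align}\label{eq:dv}
-\log\int e^{-g}\dd\mu-\int\beta_0g\dd t
\end{align}
for every $g=|f|^2$. Trigonometric polynomials are dense in $L^2(\mu+\beta_0)$, by the uniqueness theorem for Fourier transforms of measures. Approximating $\sqrt g$ extends the bound to all bounded measurable $g\geq0$. Adding a constant to $g$ does not change~\eqref{eq:dv}, so the bound holds for all bounded measurable $g$. The supremum of~\eqref{eq:dv} over these is $D(\beta_0\|\mu)$ by the Donsker--Varadhan formula.\qed

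\subsection{Quantum Markov chains}

The direct quantum analogue of the classical problem in~\cite{TH18} is the following.

\begin{description}
\item[Null hypothesis:] the fixed state $\rho_{ABC}^{\otimes n}$
\item[Alternative hypothesis:] the states $\sigma_{ABC}^{\otimes n}$ with $I(A:B|C)_\sigma=0$
\end{description}

Let $\zeta_{\mathrm{Markov}}(n,\eps)$ be the optimal exponent of the worst-case Type 2 error at Type 1 error $\eps$. The example below uses a unitary orbit of alternatives, as in~\cite{HMH09}, and a first-order variation in the spirit of~\cite{BRT25}.

\begin{proposition}\label{prop:markov}
There is a state of three qubits with
\begin{align}
\lim_{\eps\to0}\limsup_{n\to\infty}\zeta_{\mathrm{Markov}}(n,\eps)<I(A:B|C)_\rho\,.
\end{align}
\end{proposition}

\begin{proof}
Let $X,Z$ be Pauli matrices, $\sigma\propto\exp\big((Z_A+Z_B)Z_C/2\big)$, and $\rho:=\sigma+\kappa Z_AZ_BX_C$ with small $\kappa>0$. The state $\sigma$ is a classical Markov chain with the same marginals on $AC$ and $BC$ as $\rho$. Hence $D(\rho\|\sigma)=I(A:B|C)_\rho$.

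Each $\sigma_\vartheta:=e^{i\vartheta X_C}\sigma e^{-i\vartheta X_C}$ is a Markov chain. The average $\bar\sigma_n$ of $\sigma_\vartheta^{\otimes n}$ over $\vartheta\in[0,2\pi]$ is the pinching of $\sigma^{\otimes n}$ with respect to $\hat X:=\sum_jX_{C_j}$, which has $n+1$ distinct eigenvalues. For real $\lambda$ let $\tau_\lambda:=e^{\lambda X_C}\sigma e^{\lambda X_C}$. The pinching of $\tau_\lambda^{\otimes n}$ is the commuting product $e^{2\lambda\hat X}\bar\sigma_n$, so $\tau_\lambda^{\otimes n}\leq(n+1)e^{2\lambda\hat X}\bar\sigma_n$. Taking logarithms gives
\begin{align}
D(\rho^{\otimes n}\|\bar\sigma_n)\leq n\,d(\lambda)+\log(n+1)\,,\qquad d(\lambda):=\tr\big[\rho(\log\rho-\log\tau_\lambda+2\lambda X_C)\big]\,.
\end{align}
We have $d(0)=I(A:B|C)_\rho$. In the block where $(Z_A+Z_B)/2=h$, the derivative of $\log\tau_\lambda$ at $\lambda=0$ is $2h\coth(h)X_C$, read as $2X_C$ for $h=0$. It follows that $d'(0)=-8\kappa(\coth1-1)<0$. Thus $d(\lambda)<I(A:B|C)_\rho$ for some $\lambda$. Finally, the data processing inequality gives
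\begin{align}
(1-\eps)\,n\,\zeta_{\mathrm{Markov}}(n,\eps)\leq D(\rho^{\otimes n}\|\bar\sigma_n)+\log2\,,
\end{align}
as in the weak converse of~\cite{BBH21}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Conclusion}\label{sec:conclusion}

Once the input of the recovery may be smoothed, the conditional quantum mutual information is the exact exponent with which a recovered state can be detected. This makes the bounds in terms of measured and regularized relative entropy asymptotically tight for every state. The Fawzi--Renner bound shares this property for classical states, but not in general, and not up to any dimension-independent factor.

We do not have a formula for $J_\eps(A;B|C)_\rho$, nor a description of the states for which it equals $I(A:B|C)_\rho$. It is also open how large the ratio of the two can be in a given dimension; Theorem~\ref{thm:fidelity} shows that it grows at least linearly. Finally, we have not determined the coefficient of the $1/\sqrt n$ term in Theorem~\ref{thm:stein}.

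%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\appendix

\section{Auxiliary lemmas}

The first lemma is the asymptotic equipartition property of the smooth min-entropy~\cite{TCR09}. It is stated there for subnormalized states. Normalizing increases the fidelity and costs a factor of at most $1/(1-\delta)$.

\begin{lemma}\label{lem:aep}
For every state $\rho_{AC}$ and $\delta\in(0,1)$ there are states $\omega_n$ on $A^nC^n$ and $\sigma_n$ on $C^n$ with
\begin{align}
F(\omega_n,\rho_{AC}^{\otimes n})\geq1-\delta\,,\qquad\omega_n\leq e^{-nH(A|C)_\rho+O(\sqrt n)}\,1_{A^n}\otimes\sigma_n\,.
\end{align}
\end{lemma}

Next is the trace inequality behind the quantum Chernoff bound~\cite{Aud07}.

\begin{lemma}\label{lem:aud}
For $X,Y\geq0$ and $s\in(0,1)$, the projector $T$ onto the positive part of $X-Y$ satisfies $\tr[(1-T)X]+\tr[TY]\leq\tr[X^sY^{1-s}]$.
\end{lemma}

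The following is the two-constants theorem~\cite[Section 4.3]{Ransford95} for the unit disc slit along $[0,1]$. The constant $\theta$ is the infimum of the harmonic measure of the slit, seen from points with $|x|\leq1/2$.

\begin{lemma}\label{lem:two}
There is a universal $\theta\in(0,1)$ with the following property. If a polynomial satisfies $|f|\leq1$ on the closed unit disc and $|f|\leq\gamma\leq1$ on $[0,1]$, then $|f(x)|\leq\gamma^\theta$ for $|x|\leq1/2$.
\end{lemma}

The last lemma uses highest weight vectors, as in Keyl's work on state estimation~\cite{Keyl06}.

\begin{lemma}\label{lem:weight}
There are projectors $T_n$ on $n$ qubits such that every qubit state $\tau$ with $\tau_{00}>1/2$ satisfies $\tr[T_n\tau^{\otimes n}]\leq e^{-n|\tau_{01}|^2}$. If moreover $\tau_{01}=0$, then $\tr[T_n\tau^{\otimes n}]\to1-\tau_{11}/\tau_{00}$.
\end{lemma}

\begin{proof}
Let $T_n$ project onto the span of all highest weight vectors of $GL(2)$ in $(\bC^2)^{\otimes n}$. For $0\leq j\leq n/2$, the highest weight $(n-j,j)$ has multiplicity $\binom nj-\binom n{j-1}$. The expectation value of $\tau^{\otimes n}$ in a corresponding unit vector is $\tau_{00}^{n-2j}(\det\tau)^j$. With $\alpha:=\det\tau/\tau_{00}=\tau_{11}-|\tau_{01}|^2/\tau_{00}$, we get
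\begin{align}
\tr[T_n\tau^{\otimes n}]=\sum_{0\leq j\leq n/2}\left[\binom nj-\binom n{j-1}\right]\tau_{00}^{n-j}\alpha^j\leq(\tau_{00}+\alpha)^n\leq e^{-n|\tau_{01}|^2}\,.
\end{align}
If $\tau_{01}=0$, the sum equals $\Pr[Y\leq n/2]-(\tau_{11}/\tau_{00})\Pr[Y\leq n/2-1]$, where $Y$ is binomial with parameters $n$ and $\tau_{11}<1/2$. Both probabilities tend to one.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\end{document}
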